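# The Price of Never Cancelling a Straggler: Optimal Error-Runtime Trade-offs in Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta, Joshi, Ghosh, Dube and Nagpurkar compared variants of distributed SGD on $P$ learners with i.i.d. service times. Their synchronous variants may cancel stragglers, while their asynchronous variants let every computation finish. We determine how far the second kind of method can be improved. For every service time distribution, we prove a runtime lower bound for all randomized algorithms that never cancel, and match it up to universal constants. For exponential times and exact gradients we find the leading constant: the best speed-up over full synchronization is $(1+o(1))\sqrt P\log P$, although iterations become about $P\log P$ times more frequent. Optimal algorithms must sometimes leave learners idle. Keeping all learners busy loses a factor $\sqrt{\pi/2}$ for exponential times and large $P$, and a power of $P$ for a two-point distribution. The bounds extend to non-convex objectives with non-identical learners.

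## 1 INTRODUCTION

The wall-clock performance of distributed SGD depends on how the parameter server (PS) treats slow learners. Dutta et al. [1] studied this by modelling the time to compute a gradient as a random variable $X$. Their four variants differ in two design choices.

**Cancellation.** $K$-sync and $K$-batch-sync SGD abort unfinished computations after each update. $K$-async and $K$-batch-async SGD never do. The difference matters because current training frameworks offer no cheap way to stop a running computation [2].

**Idling.** $K$-sync and $K$-async SGD make fast learners wait. The two batch variants remove this wait and thereby shorten each iteration.

For exponential $X$, asynchronous SGD iterates about $P\log P$ times as often as fully synchronous SGD [1, Corollary 1]. We ask how much of this gain can be converted into lower error, by any learning rate schedule, momentum scheme or aggregation rule. Our answers are as follows.

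1. We give matching upper and lower bounds for non-cancelling algorithms under the assumptions of [1], for every distribution of $X$ (Theorem 1).
2. For exponential $X$ and exact gradients, we find the optimal decay rates with their leading constants (Theorem 2).
3. We construct a distribution for which every algorithm on the $K$-batch-async schedule is polynomially slower than one that idles (Theorem 3).

### 1.1 RELATED WORKS

**Deterministic Service Times:** Tyurin and Richtárik [3] found the optimal runtime for learners with fixed speeds. Tyurin [4] allowed speeds that are prescribed functions of time, and Ringmaster ASGD [5] attains these bounds asynchronously. We discard late gradients, as do the Rennala method of [3] and the backup workers of [7].

**Random Service Times:** MindFlayer SGD [6] obtains upper bounds for general distributions by cancelling slow computations. The closest work is that of Begunov and Tyurin [2], who forbid cancellation. For non-convex objectives and zero-respecting algorithms, they show that the formula of [3], evaluated at the mean times, is optimal up to logarithms. Their lower bound requires sub-exponential times whose fluctuations are small relative to the length of an iteration. For identical exponential learners, its hypothesis forces a batch size of order at least $P^2\log^2P$.

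**Prescribed Delays:** Convergence under arbitrary delay sequences is studied in [8, 9]. Attia, Gaash and Koren [10] filter stale gradients to obtain rates in terms of delay quantiles. Lower bounds in terms of the depth and size of a fixed computation graph appear in [11]. In our setting the graph is random, and the algorithm shapes it.

**Borrowed Techniques:** Our hard function is a perturbed form of the construction of Drori and Taylor [14]. Hiding the next coordinate behind a coin comes from [12], and was used for convex problems in [13]. We handle arbitrary queries by a random rotation, as in [16], and a norm term, as in [17]. The accelerated update is standard (see [18]), and the time accounting in Lemma 1 is Graham's [19]. The birthday calculation for non-idling schedules appears in the analysis of lock-free algorithms in [20].

### 1.2 OUR CONTRIBUTIONS

To our knowledge, these are the first matching bounds for non-cancelling algorithms with general random service times. They need no moment condition on $X$, cover all batch sizes, and have no logarithmic gap. In the model of [2], Theorem 4 shows what replaces the mean-based formula outside the regime treated there.

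The main idea is that launches are scarce. Without cancellation, computations can be started only about once every $h=\mathbb E[X]/P$ time units. An iteration of length $t$ can therefore afford $t/h$ launches, and each finishes in time with probability at most $\Pr(X\le t)$. Collecting $K$ fresh gradients requires $t\Pr(X\le t)\gtrsim Kh$. We prove that no use of stale gradients avoids this constraint, and that spacing the launches $h$ apart meets it.

Section 2 sets up the model and Section 3 states the results. Section 4 contains the runtime analysis and the proofs of Theorems 1–3. The optimization lemmas and Theorem 4 are proved in the Appendix.

## 2 PROBLEM FORMULATION

We minimize $F:\mathbb R^d\to\mathbb R$ starting from $w_0=0$. The *error* of a point $w$ is $F(w)-F^*$. The symbols $\lesssim$, $\asymp$, $O$ and $\Omega$ hide universal constants unless we say otherwise.

### 2.1 SYSTEM MODEL

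At any time, the PS may *launch* a job on an idle learner at any point $w$. After a service time $X\in(0,\infty)$, the learner returns a mini-batch gradient $g(w,\xi)$ and becomes idle. Each job draws $X$ and $\xi$ independently of each other and of everything determined at its launch. Service times are identically distributed and may have infinite mean. Replies are processed before launches made at the same instant.

An *algorithm* chooses launch times, query points and an output. It may use a random seed and everything it has observed. It may know the distribution of $X$ and all problem constants. It must be defined in every dimension and for every sequence of replies.

### 2.2 PERFORMANCE METRICS

**Definition 1 (Achievability).** An algorithm *achieves* $(\varepsilon,T)$ if, on every problem satisfying Section 2.4, its output at time $T$ has error at most $\varepsilon$ with probability at least $3/4$.

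**Definition 2 (Round length).** For $T>0$ and real $K\ge1$, let
$$h_T=\frac{\mathbb E[\min(X,T)]}{P},\qquad \theta_T(K)=\min\{t>0:\ t\Pr(X\le t)\ge Kh_T\}.$$

The minimum exists by right-continuity, and $\theta_T$ is non-decreasing. The definition gives
$$\theta_T(aK)\le a\,\theta_T(K)\quad(a\ge1),\qquad \theta_T(K)\Pr\big(X<\theta_T(K)\big)\le Kh_T. \tag{1}$$

### 2.3 VARIANTS OF SGD

**Non-cancelling:** These are all the algorithms of Section 2.1. They include $K$-async and $K$-batch-async SGD with any learning rates, and in particular the staleness-compensating schedule of [1].

**Non-idling:** These are the non-cancelling algorithms that launch every learner at time $0$ and relaunch it as soon as it finishes. This is the schedule of $K$-batch-async SGD, with arbitrary query points.

**Fully synchronous:** These algorithms launch all $P$ learners together, and only when all are idle.

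**Paced $K$-sync:** This is our protocol. It launches one job at time $0$. After each launch it waits for a time $h$, and then launches one more job as soon as a learner is idle. Every job uses the current query point. Iteration $j$ ends when $K_j$ jobs launched during it have finished, and their average is used for the update. All other replies are discarded.

### 2.4 ASSUMPTIONS

We use the assumptions of [1], together with a bound on the initial error.

1. $F$ is $L$-smooth and $c$-strongly convex, with $\kappa=L/c\ge4$ and $F(0)-F^*\le\Delta$.
2. For all $w$, $\mathbb E[g(w,\xi)]=\nabla F(w)$ and
$$\mathbb E\|g(w,\xi)-\nabla F(w)\|^2\le\frac{\sigma^2}{m}+\frac{M_G}{m}\|\nabla F(w)\|^2,$$
where $m$ is the mini-batch size.

The dimension is unrestricted, and $g$ may be any oracle with these properties. We take $\varepsilon\le\Delta/100$ and use the following notation.

| Quantity | Definition |
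|---|---|
| Number of halvings of the error | $N=\lceil\log_2(\Delta/\varepsilon)\rceil$ |
| Error after $k$ halvings | $\varepsilon_k=2^{-k}\Delta$ |
| Batch size at error $e$ | $B(e)=1+M_G/m+\sigma^2/(m\sqrt{cL}\,e)$ |
| Batch size in phase $k$ | $B_k=B(\varepsilon_k)$ |
| Contraction factor | $q=1-1/\sqrt\kappa$ |
| Error scale at level $j$ | $e_j=\Delta q^{2j}$ |

## 3 MAIN RESULTS

### 3.1 THE OPTIMAL TRADE-OFF

**Theorem 1.** There is a universal constant $C$ such that the following holds for every $P$ and every distribution of $X$. Let
$$\Phi(T)=\sqrt\kappa\,\sum_{k=1}^N\theta_T(B_k).$$

(a) If $T\ge C\,\Phi(T)$, then paced $K$-sync with $h=h_T$ and an accelerated update achieves $(\varepsilon,T)$.

(b) If $T\le\Phi(T)/C$, then for every non-cancelling algorithm there is a problem on which its error at time $T$ exceeds $\varepsilon$ with probability at least $3/4$.

The protocol in (a) uses only one statistic of $X$, its truncated mean.

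**Remark 1.** Suppose that some non-cancelling algorithm achieves $(\varepsilon,T)$, so that $\Phi(T)<CT$. If $\mathbb E[\min(X,T)]\ge\mathbb E[X]/2$, then $h_{T'}\le2h_T$ for all $T'$, and paced $K$-sync achieves $(\varepsilon,2C^2T)$. Without that condition it achieves $(\varepsilon,C^2T)$ on $\lceil C^2\rceil P$ learners, because this rescaling does not increase $h_T$.

Following [1], call $X$ *new-longer-than-used* if $\Pr(X>u+t)\le\Pr(X>u)\Pr(X>t)$ for all $u,t\ge0$.

**Corollary 1 (Square-root law).** Let $\mathbb E[X]=1/\mu$, $M_G=0$ and $P\le\kappa N^2$. Define
$$T_0=\frac1\mu\left(\sqrt{\frac\kappa P}\,N+\sqrt{\frac{\sqrt\kappa\,\sigma^2}{Pmc\,\varepsilon}}+\frac{\sigma^2}{Pmc\,\varepsilon}\right).$$
For every new-longer-than-used $X$, non-cancelling algorithms need time $\Omega(T_0)$ to achieve error $\varepsilon$. For exponential $X$, time $O(T_0)$ suffices, and with cancellation so does
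$$O\!\left(\frac1\mu\Big(\frac{\sqrt\kappa}{P}\,N+\frac{\sigma^2}{Pmc\,\varepsilon}\Big)\right).$$

For exponential times, [1] finds the same runtime per iteration, $K/(P\mu)$, for $K$-batch-sync and $K$-batch-async SGD. Corollary 1 shows that the best error-runtime trade-offs on these two schedules can differ by a factor of order $\sqrt P$.

Other distributions are read off from Definition 2. For large $T$, and with constants depending on the distribution, a gamma law of shape $s$ has $\theta_T(K)\asymp(K/P)^{1/(1+s)}+K/P$. The shifted exponential and Pareto laws simulated in [1] have $\theta_T(K)\asymp1+K/P$.

### 3.2 EXACT DECAY RATES

For a class of algorithms, let $\varepsilon^*(T)$ be the infimum of the errors it achieves at time $T$. For $X\sim\exp(\mu)$, define the *speed* $v(T)$ of the class by
$$\varepsilon^*(T)=\Delta\,\big(1-1/\sqrt\kappa\big)^{2\,v(T)\,\mu T}.$$

**Theorem 2.** Let $X\sim\exp(\mu)$ and $\sigma=M_G=0$. Fix $P$ and $\kappa$, and let $T\to\infty$.

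(a) For fully synchronous algorithms, $v(T)\to1/H_P$, where $H_P=\sum_{i=1}^P1/i$.

(b) For non-idling algorithms, $v(T)\to P/Q(P)$, where $Q(P)=\sum_{k=0}^{P-1}\prod_{i=1}^k(1-i/P)$.

(c) For non-cancelling algorithms,
$$\sqrt P-P^{1/4}-1\le\liminf v(T)\le\limsup v(T)\le\sqrt P.$$

(d) If cancellation is allowed, $\liminf v(T)\ge P$.

Ramanujan's function $Q$ satisfies $Q(P)\sim\sqrt{\pi P/2}$ [21]. For large $P$, the speeds in (a), (b) and (c) are therefore asymptotic to
$$\frac1{\log P},\qquad\sqrt{\frac{2P}{\pi}},\qquad\sqrt P.$$
Only $\sqrt P\log P$ of the $P\log P$ gain in iteration rate can be turned into a gain in decay rate.

### 3.3 THE VALUE OF IDLING

For other distributions, idling can gain far more than the factor $\sqrt{\pi/2}$ above.

**Theorem 3.** Let $P$ exceed a universal constant, and let $X$ equal $1/P$ or $1$ with probability $1/2$ each. Let $\sigma=M_G=0$ and $J_0=\sqrt\kappa N\ge P$. Paced $K$-sync achieves error $\varepsilon$ in time $O(J_0/P)$. Every non-idling algorithm needs time $\Omega\big((J_0/\log J_0)^{2/3}\big)$.

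When $J_0\asymp P$, the gap is of order at least $(P/\log P)^{2/3}$. Learners that start together run their short jobs at nearly the same moments, so few of those jobs can build on one another.

### 3.4 NON-CONVEX OBJECTIVES AND NON-IDENTICAL LEARNERS

Now let learner $i$ have its own service time distribution $X^{(i)}$. Extend Definition 2 by
$$\theta_T(K)=\min\Big\{t>0:\ t\sum_{i=1}^P\frac{\Pr(X^{(i)}\le t)}{\mathbb E[\min(X^{(i)},T)]}\ge K\Big\}.$$
Drop convexity and take $M_G=0$. An algorithm is *zero-respecting* if its queries and output are supported on coordinates that were non-zero in earlier replies.

**Theorem 4.** There is a universal constant $C$ with the following property. Let $\varepsilon\le L\Delta/C$ and
$$\Psi(T)=\frac{L\Delta}{\varepsilon}\,\theta_T\Big(1+\frac{\sigma^2}{m\varepsilon}\Big).$$
If $T\ge C\,\Psi(T)$, a zero-respecting non-cancelling algorithm outputs $w$ with $\|\nabla F(w)\|^2\le\varepsilon$ at time $T$, with probability at least $3/4$. If $T\le\Psi(T)/C$, there is a problem on which every such algorithm fails with probability at least $3/4$.

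For deterministic times this recovers the complexity of [3]. For identical exponential learners with $T\ge1/\mu$ and $K\le P$, it gives $\theta_T(K)\asymp\sqrt{K/P}/\mu$, whereas the mean-based formula gives $1/\mu$. A restriction such as the one in [2] is therefore necessary for that formula.

## 4 RUNTIME ANALYSIS

Whether a given launch takes place is independent of its own service time, so Wald's identity applies to sums over launches. Let $n(T)$ be the number of launches in $[0,T]$. On one learner, the values $\min(X,T)$ of these jobs sum to at most $2T$. Every non-cancelling algorithm therefore satisfies
$$\mathbb E[n(T)]\le 2T/h_T. \tag{2}$$

### 4.1 RUNTIME OF PACED $K$-SYNC

**Lemma 1.** Run paced $K$-sync with $h=h_T$ and fixed batch sizes $K_1,\dots,K_J$. Its finishing time $\tau$ satisfies
$$\mathbb E[\min(\tau,T)]\le4\sum_{j=1}^J\theta_T(K_j).$$

*Proof.* Fix an iteration and put $t=\theta_T(K_j)$. Extend the service times of its launches to an infinite i.i.d. sequence. Let $\nu$ be the index of the $K_j$-th term that is at most $t$. Then $\mathbb E[\nu]=K_j/\Pr(X\le t)\le t/h$.

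If launch $\nu$ takes place, the iteration ends within time $t$ of it, which leaves room for at most $t/h$ further launches. So the total number $n$ of launches satisfies $\mathbb E[n]\le2\sum_j\theta_T(K_j)/h$.

At each instant before $\tau$, either a launch occurred within the last $h$ time units or all $P$ learners are busy. Hence
$$\min(\tau,T)\le hn+\frac1P\sum_{i=1}^n\min(X_i,T).$$
By Wald's identity, the right side has mean $2h\,\mathbb E[n]$. ∎

The next lemma is proved in Appendix A.

**Lemma 2.** There is an accelerated method with the following guarantee. Let phase $k=1,2,\dots$ consist of $\lceil4\sqrt\kappa\rceil$ iterations, each averaging $\lceil B_k\rceil$ independent gradients at its query point. After phase $k$, the expected error is at most $2\varepsilon_k$.

***Proof of Theorem 1(a).*** Run $N+4$ phases. The accepted jobs are selected by their service times alone, so Lemma 2 applies. The final expected error is at most $\varepsilon/8$, and the error exceeds $\varepsilon$ with probability at most $1/8$.

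We have $\lceil4\sqrt\kappa\rceil\le5\sqrt\kappa$, $\lceil B_k\rceil\le2B_k$ and $B_{k+1}\le2B_k$. Thus (1) gives $\sum_j\theta_T(K_j)\le310\,\Phi(T)$. By Lemma 1, $\Pr(\tau>T)\le1240\,\Phi(T)/T\le1/8$ when $C\ge10^4$. ∎

### 4.2 RUNTIME OF ANY NON-CANCELLING ALGORITHM

We first reduce optimization to a scheduling problem.

**Definition 3 (Race).** Fix $p_0,p_1,\ldots\in(0,1]$. The *level* $r(t)$ starts at $0$. A job launched at level $j$ is *lucky* with probability $p_j$, independently of its service time and of the past. The level moves from $j$ to $j+1$ when a lucky job launched at level $j$ first finishes. Launch decisions may use an independent seed and the outcomes of finished jobs.

**Lemma 3.** Let $p_j=2/(1+B(e_j))$. Fix $J\ge1$, $T>0$, and one of the three classes in Section 2.3. For every algorithm in the class, there is a problem on which its output $\hat w$ at time $T$ satisfies
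$$\Pr\big(F(\hat w)-F^*<e_{J-1}/8\big)\le\frac1{20}+\sup\Pr\big(r(T)\ge J\big).$$
The supremum is over races whose launches obey the rules of that class.

The proof is in Appendix B. We next bound the progress of any race.

**Lemma 4.** Suppose that $K_j\ge1$ and $p_j\le2/K_j$ for $j<J$, and that $\sum_{j<J}\theta_T(K_j)>2502\,T$. Then every non-cancelling race has $\Pr(r(T)\ge J)\le1/5$.

*Proof.* Write $h=h_T$, $t_j=\theta_T(K_j)$ and $a=1/25$. Let $D_j$ be the time spent at level $j$, and $n_j$ the number of launches made there. Let $E_j$ be the event that level $j$ is completed with $D_j<t_j$ and $n_j\le at_j/h$.

On $E_j$, one of the first $\lfloor at_j/h\rfloor$ launches at level $j$ is lucky and has service time less than $t_j$. By a union bound and (1),
$$\Pr(E_j)\le\frac{at_j}{h}\,p_j\Pr(X<t_j)\le2a.$$
By Markov's inequality and (2), with probability at least $1-5a$ we have both
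$$\sum_{j<J}t_j\mathbf 1_{E_j}\le\frac12\sum_{j<J}t_j\qquad\text{and}\qquad n(T)\le\frac{2T}{ah}.$$
If in addition $r(T)\ge J$, then
$$\frac12\sum_{j<J}t_j\le\sum_{j<J}\Big(D_j+\frac{hn_j}{a}\Big)\le T+\frac{2T}{a^2}=1251\,T.$$
This contradicts the hypothesis. ∎

***Proof of Theorem 1(b).*** Let $J$ be the first index with $e_J\le8\varepsilon$, so that $e_{J-1}/8>\varepsilon$.

Since $\kappa\ge4$, we have $\log(1/q)\le2\log 2/\sqrt\kappa$. Each interval $(\varepsilon_{k+2},\varepsilon_k]$ therefore contains at least $\lfloor\sqrt\kappa/2\rfloor\ge\sqrt\kappa/4$ of the numbers $e_j$. Each $e_j$ lies in at most two such intervals. For $k\le N-6$, the indices in the $k$-th interval satisfy $j<J$ and $B(e_j)\ge B_k$. As $N\ge7$, (1) gives
$$\sum_{j<J}\theta_T(B(e_j))\ge\frac{\sqrt\kappa}{8}\sum_{k=1}^{N-6}\theta_T(B_k)\ge\frac{\Phi(T)}{8\cdot127}. \tag{3}$$
For $C=3\cdot10^6$, Lemma 4 applies with $K_j=B(e_j)$. Lemma 3 then bounds the success probability by $1/20+1/5=1/4$. ∎

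***Proof of Corollary 1.*** Put $S_1=\sqrt\kappa\sum_{k\le N}B_k$ and $S_2=\sqrt\kappa\sum_{k\le N}\sqrt{B_k}$. Summing geometric series gives
$$\mu T_0\asymp S_2/\sqrt P+S_1/P.$$
Since $S_2\ge\sqrt P$ and $S_1\le S_2^2$, we also have $\mu T_0\lesssim S_2^2/P$.

Integrating the new-longer-than-used inequality over $u$ gives $\Pr(X\le t)\le\mu\,\mathbb E[\min(X,t)]\le\mu t$. Together with $\mathbb E[\min(X,T)]\ge T\Pr(X>T)$, this yields
$$h_T\ge\frac{\min(T,1/\mu)}{2P},\qquad\theta_T(K)\ge\max\big\{Kh_T,\sqrt{Kh_T/\mu}\big\}.$$
If $T\ge1/\mu$, then $\Phi(T)\gtrsim T_0$. Otherwise $\Phi(T)\ge S_2\sqrt{T/(2P\mu)}\gtrsim\sqrt{TT_0}$. In both cases Theorem 1(b) applies once $T/T_0$ is below a universal constant.

For exponential $X$, we have $\Pr(X\le t)\ge\min(\mu t,1)/2$ and $h_T\le1/(P\mu)$. Thus $\mu\,\theta_T(K)\lesssim\sqrt{K/P}+K/P$, so $\Phi(T)\lesssim T_0$ and Theorem 1(a) applies.

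With cancellation, run the same $N+4$ phases on the $K$-batch-sync schedule. Their expected duration is $\sum_jK_j/(P\mu)\lesssim S_1/(P\mu)$, and Markov's inequality finishes the proof. ∎

### 4.3 RUNTIME UNDER EXPONENTIAL SERVICE TIMES

We use the following guarantee for the triple momentum method [15]. After $n$ sequential exact gradients, its error is at most $C_\kappa\Delta q^{2n}$, where $C_\kappa$ depends only on $\kappa$.

***Proof of Theorem 2.*** Rescale time so that $\mu=1$. Here $p_j=1$ for all $j$.

Any race can carry one triple momentum step per level. So a race with $r(T)/T\to v$ in probability shows that $\liminf v(T)\ge v$. Conversely, suppose that $\Pr(r(T)\ge v'T)\to0$ uniformly over a class, for every $v'>v$. Then Lemma 3 with $J=\lceil v'T\rceil$ shows that $\limsup v(T)\le v$. It remains to compute the speeds of races.

(a) The level rises once per round. The times needed to finish the rounds are i.i.d. with mean $H_P$, and pauses between rounds can only slow the race.

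(b) All non-idling algorithms give the same race. Completions occur at rate $P$, each at a uniformly random learner. Each level after the first begins with one job launched at that level. Every completion of an older job adds one more, and the level ends when one of these new jobs finishes.

A level thus survives $k$ completions with probability $\prod_{i=1}^k(1-i/P)$. The level durations are i.i.d. with mean $Q(P)/P$.

(c) *Upper bound.* Let $A(t)$ be the number of running jobs that were launched at the current level. Let $W(t)$ be the number of jobs launched at completed levels. At rate $A(t)$, the level rises by one and $W$ rises by $A(t)$. Hence
$$r(t)-\int_0^tA\qquad\text{and}\qquad W(t)-\int_0^tA^2$$
are martingales, with variance at most $P^3T$ at time $T$.

Also, $W(T)$ is at most $P$ plus the number of completions, and completions occur at rate at most $P$. By Chebyshev's inequality, with probability tending to one uniformly over races,
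$$\int_0^TA^2\le PT+o(T)\qquad\text{and}\qquad r(T)\le\int_0^TA+o(T).$$
The Cauchy–Schwarz inequality gives $r(T)\le\sqrt P\,T+o(T)$.

*Lower bound.* Let $a=\lceil\sqrt P\rceil$, and launch idle learners whenever $A<a$. Let $S$ be the number of running jobs from earlier levels. Then $A=\min(a,P-S)$, and the number of idle learners is $I=(P-a-S)_+$.

The process $S$ is a finite Markov chain that can reach $0$ from every state. It falls by $1$ at rate $S$ and rises by $A-1$ at rate $A$. In stationarity $\mathbb E[S]=\mathbb E[A(A-1)]$. Since $S+A+I=P$, this gives $\mathbb E[A^2]=P-\mathbb E[I]$.

Apply stationarity to $I^2$, using $(x+y)_+^2\le x_+^2+2x_+y+y^2$:
$$0\le2\,\mathbb E\big[I\,(S-A(A-1))\big]+\mathbb E\big[S+A(A-1)^2\big].$$
When $I>0$ we have $A=a$ and $S-A(A-1)=P-a^2-I\le-I$. The last expectation is at most $a\,\mathbb E[S]\le aP$. Hence $\mathbb E[I^2]\le aP/2$, and by the ergodic theorem
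$$\frac{r(T)}T\to\mathbb E[A]\ge\frac{\mathbb E[A^2]}a\ge\frac Pa-\sqrt{\frac P{2a}}\ge\sqrt P-1-P^{1/4}.$$

(d) The $1$-sync schedule delivers fresh gradients as a Poisson process of rate $P$. ∎

### 4.4 RUNTIME WITHOUT IDLING

***Proof of Theorem 3.*** Here $h_T\le1/P$ and $\theta_T(1)\le2/P$. So $\Phi(T)\le2J_0/P$, and the upper bound follows from Theorem 1(a).

Now consider the non-idling race, with $T\ge1$. Let $S_{i,k}$ be the number of short jobs of learner $i$ before its $k$-th long job, with $S_{i,0}=0$. This is a sum of $k$ independent geometric variables of mean one. By Bernstein's inequality and a union bound, with probability at least $9/10$,
$$|S_{i,k}-k|\le b:=C_1\sqrt T\log(PT)\qquad\text{for all } i\le P,\ k\le T+1,$$
where $C_1$ is universal.

On this event, a short job that follows exactly $k\le T$ long jobs on its learner lies in the interval
$$\Big[k+\frac{k-b}{P},\ k+\frac{k+1+b}{P}\Big].$$
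This interval holds at most $2b+1$ non-overlapping short jobs. The jobs that raise the level do not overlap, and at most $T$ of them are long. Therefore
$$r(T)\le T+(T+1)(2b+1)\lesssim T^{3/2}\log(PT).$$

Let $J$ be as in the proof of Theorem 1(b). Since $B\equiv1$, (3) gives $J\ge J_0/1016$. Take $T$ to be a small constant times $(J_0/\log J_0)^{2/3}$. Then $T\ge1$ for large $P$, and $\log(PT)\le2\log J_0$. So $r(T)<J$ on the event above, and Lemma 3 completes the proof. ∎

## 5 CONCLUSIONS

When computations cannot be cancelled, the optimal error-runtime trade-off is governed by the smallest $t$ with $t\Pr(X\le t)\ge Kh_T$. The mean service time limits how often jobs can start, and the lower tail determines how many return while still fresh. This bounds every refinement of the asynchronous variants of [1], and paced launches attain the bound.

Our lower bounds are worst-case results in high dimension, and we have not optimized the universal constants. Two questions remain open: the exact leading constant when gradients are noisy, and the strongly convex trade-off for non-identical learners.

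## A ERROR ANALYSIS OF THE ACCELERATED UPDATE

*Proof of Lemma 2.* Let $\alpha=1/(2\sqrt\kappa)$ and start from $x=z=0$. Each iteration queries $y=(x+\alpha z)/(1+\alpha)$, receives an averaged gradient $\bar g$, and sets
$$x^+=y-\frac{\bar g}{2L},\qquad z^+=(1-\alpha)z+\alpha y-\frac\alpha c\,\bar g.$$

Write $G=\nabla F(y)$. In phase $k$, the choice of batch size gives $\mathbb E\|\bar g\|^2\le2\|G\|^2+s^2$, where $s^2=\sqrt{cL}\,\varepsilon_k$. Conditionally on the past, smoothness gives
$$\mathbb E[F(x^+)]\le F(y)-\frac{\|G\|^2}{4L}+\frac{s^2}{8L}.$$
Convexity of the squared norm and the identity $\alpha(y-z)=x-y$ give
$$\begin{aligned}\frac c2\mathbb E\|z^+-w^*\|^2\le{}&\frac{c(1-\alpha)}2\|z-w^*\|^2+\frac{\|G\|^2}{4L}+\frac{s^2}{8L}\\&+\alpha\Big(\langle G,w^*-y\rangle+\frac c2\|y-w^*\|^2\Big)+(1-\alpha)\langle G,x-y\rangle.\end{aligned}$$
By strong convexity, the second line is at most $\alpha F^*+(1-\alpha)F(x)-F(y)$.

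Let $V=F(x)-F^*+\frac c2\|z-w^*\|^2$. Adding the two inequalities gives
$$\mathbb E[V^+]\le(1-\alpha)V+\frac{s^2}{4L}=(1-\alpha)V+\frac{\alpha\varepsilon_k}2.$$
Initially $V\le2\Delta=2\varepsilon_0$. If $\mathbb E[V]\le2\varepsilon_{k-1}=4\varepsilon_k$ before phase $k$, then after it
$$\mathbb E[V]\le4\exp(-2)\,\varepsilon_k+\varepsilon_k/2\le2\varepsilon_k.\qquad∎$$

## B LOWER BOUND CONSTRUCTION

This appendix proves Lemma 3. We choose $\delta>0$ small in terms of $c,L,\Delta,J$, and then choose the dimension $d$ large.

### B.1 The objective

Let $u_0,\dots,u_J$ be orthonormal vectors in $\mathbb R^d$, and put $L'=L-c$. Define
$$Y_i=\frac{c\,e_i}2,\qquad y_i=\sqrt{(1-q^2)Y_i},\qquad z_i=\sqrt\kappa\,y_i\ \ (i<J),\qquad z_J=\sqrt{Y_J}.$$
Then $y_i^2=Y_i-Y_{i+1}$. Since $\sqrt\kappa(1-q^2)=1+q$, for $i<J$ we have
$$z_i-y_i=qz_i,\qquad z_iy_i=(1+q)Y_i,\qquad z_i^2\le\sqrt{cL}\,e_i. \tag{4}$$

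With $Z=\sum_{i\le J}z_i$, set
$$a_i=\sum_{k<i}y_ku_k+z_iu_i,\qquad b_J=0,\qquad b_i=b_{i+1}+\frac{qz_i^2}{L'}+\delta Z.$$
Then $b_i=q\kappa(Y_i-Y_J)/L'+(J-i)\delta Z$. For small $\delta$, this is at most $q\kappa Y_i/L'$.

Let $\bar a=\max_i\|a_i\|$ and $v^*=\kappa a_J/L'$. Define
$$\psi_i(v)=b_i-\langle a_i,v\rangle,\qquad\chi(v)=2\bar a\|v\|-3\bar a\|v^*\|,\qquad\varphi_j=\max\{\chi,\psi_0,\dots,\psi_j\},$$
$$F_j(w)=\frac c2\|w\|^2+\min_v\Big\{\varphi_j(v)+\frac{L'}2\|v-w\|^2\Big\},\qquad F=F_J.$$

The second term is a Moreau envelope, so each $F_j$ is $L$-smooth and $c$-strongly convex. If $v$ is the minimizing point, called the proximal point of $w$, then $\nabla F_j(w)=cw+L'(w-v)$. The function $F_j$ depends only on $u_0,\dots,u_j$, and $\chi$ depends on none of these vectors.

**The minimizer.** By (4), $\langle a_i-a_J,a_J\rangle=z_iy_i-Y_i=qY_i$ for $i<J$. Hence
$$\psi_J(v^*)-\psi_i(v^*)=q\kappa Y_i/L'-b_i\ge0.$$
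Also $\chi(v^*)=-\bar a\|v^*\|\le\psi_J(v^*)$, so $-a_J\in\partial\varphi_J(v^*)$. It follows that $v^*$ is the proximal point of
$$w^*=v^*-a_J/L'=a_J/c,$$
and that $\nabla F(w^*)=0$.

Using $\|a_J\|^2=Y_0$, we get $F^*=-\kappa Y_0/(2L')$. Since $F(0)\le b_0\le\kappa Y_0/L'$ and $\kappa\ge4$,
$$F(0)-F^*\le\frac{3\kappa Y_0}{2L'}\le\Delta.$$

**Distant points.** We use the following observation twice. If $\varphi\le\varphi_J$ and the two functions agree at the proximal point for $\varphi$, then that point is also proximal for $\varphi_J$.

Let $R=3\|v^*\|+b_0/\bar a+2\bar a/L'$. If $\|w\|>R$, the proximal point for $\chi$ is within $2\bar a/L'$ of $w$, and there $\chi$ dominates every $\psi_i$. So $\nabla F(w)$ does not depend on $u_0,\dots,u_J$. Such a point also satisfies $\|w-w^*\|\ge\|w^*\|$, so its error is at least $\Delta/4$.

**Points that miss the last two directions.** Suppose that $|\langle u_k,w\rangle|\le\delta$ for $k=J-1$ and $k=J$. For small $\delta$, strong convexity gives
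$$F(w)-F^*\ge\frac{\big(\sqrt{Y_{J-1}}-\sqrt2\,c\delta\big)^2}{2c}\ge\frac{e_{J-1}}8. \tag{5}$$

### B.2 The chain property

Define the *depth* of $w$ as the least $j\in\{0,\dots,J+1\}$ such that $|\langle u_k,w\rangle|\le\delta$ for all $k$ with $j\le k\le J$.

**Lemma 5.** If $w$ has depth $j<J$, then $\nabla F(w)=\nabla F_j(w)$ and $|\langle u_j,\nabla F(w)\rangle|\le z_j+L\delta$.

*Proof.* Let $v$ be the proximal point of $w$ for $\varphi_j$. The piece $\chi$ is inactive at $0$, and elsewhere its gradient is a positive multiple of $v$. The optimality condition therefore has the form
$$v=s\Big(w+\frac1{L'}\sum_{i\le j}\lambda_ia_i\Big),\qquad s\in(0,1],\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le1.$$
Thus $\langle u_j,v\rangle\le\delta+z_j/L'$, and $|\langle u_k,v\rangle|\le\delta$ for $k>j$. For $i>j$, (4) gives
$$\begin{aligned}\psi_j(v)-\psi_i(v)&=b_j-b_i-qz_j\langle u_j,v\rangle+\sum_{j<k<i}y_k\langle u_k,v\rangle+z_i\langle u_i,v\rangle\\&\ge b_j-b_{j+1}-qz_j^2/L'-\delta Z=0.\end{aligned}$$
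So $\varphi_J(v)=\varphi_j(v)$, which proves the first claim. The second follows from
$$\langle u_j,\nabla F(w)\rangle=\big(c+L'(1-s)\big)\langle u_j,w\rangle-s\lambda_jz_j.\qquad∎$$

### B.3 The stochastic gradient

We need an approximation to $\nabla F_j$ that does not depend on $u_j$. Embed $\mathbb R^d$ in $\mathbb R^{d+1}$, and let $\bar u$ be a unit vector orthogonal to $\mathbb R^d$. Build $F_j$ in $\mathbb R^{d+1}$ with $\bar u$ in place of $u_j$. Let $\tilde g_j(w)$ be the projection onto $\mathbb R^d$ of its gradient at $w$. This map is $L$-Lipschitz and depends only on $u_0,\dots,u_{j-1}$.

Suppose that $w'\in\mathbb R^d$ is orthogonal to $u_j$. The isometry that swaps $u_j$ and $\bar u$ fixes $w'$ and $u_0,\dots,u_{j-1}$. Hence
$$\tilde g_j(w')=(I-u_ju_j^\top)\nabla F_j(w').$$
For $w$ of depth $j<J$, apply this to $w'=w-\langle u_j,w\rangle u_j$, which is within $\delta$ of $w$. Lemma 5 gives
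$$\|\nabla F(w)-\tilde g_j(w)\|\le|\langle u_j,\nabla F(w)\rangle|+2L\delta\le\min\{z_j,\|\nabla F(w)\|\}+3L\delta.$$
Moreover $\|\nabla F(w)\|\ge c\|w-w^*\|\ge y_j-c\delta$. For small $\delta$, therefore,
$$\|\nabla F(w)-\tilde g_j(w)\|^2\le2\min\{z_j^2,\|\nabla F(w)\|^2\}. \tag{6}$$

Let $\xi$ be uniform on $[0,1]$, and put
$$g_j(w,\xi)=\tilde g_j(w)+\frac{\mathbf 1\{\xi\le p_j\}}{p_j}\big(\nabla F_j(w)-\tilde g_j(w)\big).$$
The oracle returns $g_j(w,\xi)$ if $\|w\|\le R$ and $w$ has depth $j<J$. Otherwise it returns $\nabla F(w)$.

The oracle is unbiased by Lemma 5. Since $1/p_j-1=(B(e_j)-1)/2$, inequalities (4) and (6) bound its variance by
$$\big(B(e_j)-1\big)\min\{z_j^2,\|\nabla F(w)\|^2\}\le\frac{\sigma^2}m+\frac{M_G}m\|\nabla F(w)\|^2.$$
The problem thus satisfies Section 2.4.

### B.4 Reduction to the race

*Proof of Lemma 3.* Draw $(u_0,\dots,u_J)$ uniformly at random. We define an *ideal run* of the algorithm with the same seed, service times and variables $\xi$ as the real run. It carries a race in which a job launched at level $r$ is lucky if $\xi\le p_r$.

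Consider a query $w$ launched at level $r<J$ in the ideal run. If $\|w\|>R$, it receives $\nabla F(w)$. Otherwise it receives $g_j(w,\xi)$, where $j\le r$ is the least index such that $|\langle u_k,w\rangle|\le\delta$ for all $j\le k<r$. Jobs launched at levels $r\ge J$ receive zero. The launches in this run obey the rules of the algorithm's class.

Fix $k\le J$. A reply can depend on $u_k,\dots,u_J$ only if its job was launched above level $k$, or was launched at level $k$ and is lucky. In both cases the level exceeds $k$ once the reply arrives. Hence everything the algorithm produces while the level is at most $k$ is determined by $u_0,\dots,u_{k-1}$, the seed, the service times and the variables $\xi$.

Given these data, $u_k$ is uniform on the unit sphere of a subspace of dimension $d-k$. Each point $w$ produced at a level at most $k$, with $\|w\|\le R$, therefore satisfies $|\langle u_k,w\rangle|>\delta$ with conditional probability at most $R^2/(\delta^2(d-J))$.

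Sum this bound over $k$, over the launches in $[0,T]$, and over the output. By (2), the probability of any such violation is at most
$$(J+1)\Big(1+\frac{2T}{h_T}\Big)\frac{R^2}{\delta^2(d-J)}.$$
This is at most $1/20$ for large $d$.

Suppose that there is no violation and that $r(T)<J$. Then the index $j$ used for each ideal query equals its true depth. By induction over the replies, the real and ideal runs coincide up to time $T$. The output either has norm greater than $R$ or satisfies the hypothesis of (5). In both cases its error is at least $e_{J-1}/8$.

This proves the claimed inequality on average over $(u_0,\dots,u_J)$. It therefore holds for some fixed choice of these vectors. ∎

## C EXTENSION TO THE NON-CONVEX CASE

Put $K=1+\sigma^2/(m\varepsilon)$. We use the following result, which is the rescaled construction in the proof of [12, Theorem 1].

There is a universal $c_0>0$ such that, whenever $L\Delta/\varepsilon\ge1/c_0$, there exist $J\ge c_0L\Delta/\varepsilon$, a probability $p\le1/(c_0K)$, a function $F$ on $\mathbb R^J$ and an oracle with these properties:

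- $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.
- $\|\nabla F(w)\|^2>\varepsilon$ whenever the last coordinate of $w$ is zero.
- The oracle is unbiased, with variance at most $\sigma^2/m$.
- If $w$ is supported on the first $j$ coordinates, the reply is supported on the first $j+1$. It is supported on the first $j$ unless an independent coin of bias $p$ succeeds.

*Proof of Theorem 4.* Write $\bar x_i=\mathbb E[\min(X^{(i)},T)]$.

**Lower bound.** Use the problem above and the race with $p_j\equiv p$. By induction, all replies received by time $t$ are supported on the first $r(t)$ coordinates. Success therefore requires $r(T)\ge J$.

Let $\theta=\theta_T(K)$. At most $T/\theta$ completed levels last for time $\theta$ or longer. Each other completed level ends with a distinct lucky job of service time less than $\theta$. As in (2), learner $i$ launches at most $2T/\bar x_i$ jobs in expectation. Hence
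$$\mathbb E[r(T)]\le\frac T\theta+2pT\sum_i\frac{\Pr(X^{(i)}<\theta)}{\bar x_i}\le(1+2pK)\frac T\theta\le\Big(1+\frac2{c_0}\Big)\frac T\theta.$$
For large $C$ this is at most $J/4$, and Markov's inequality applies.

**Upper bound.** Run $J'=\lceil32L\Delta/\varepsilon\rceil$ steps of SGD with step size $1/L$ and batch size $K'=16\lceil K\rceil$. Output a uniformly random one of the $J'$ query points. Summing the descent inequality gives
$$\mathbb E\|\nabla F(w)\|^2\le\frac{2L\Delta}{J'}+\frac{\sigma^2}{mK'}\le\frac\varepsilon8.$$
It suffices to finish these steps by time $T$ with probability at least $7/8$.

Give learner $i$ an independent Poisson clock of rate $1/(256\,\bar x_i)$. When the clock rings, launch the learner at the current point if it is idle. Otherwise the ring is *lost*. Stale replies are discarded as before.

Mark every ring, lost or not, with an independent service time. Learner $i$ can be busy at a time $s\le T$ only if the mark of an earlier ring extends to $s$. The expected number of such rings is at most $1/256$.

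Let $\theta=\theta_T(K')$, which is at most $32\,\theta_T(K)$. Divide time into windows of length $(2^{16}+1)\theta$. Call a ring *useful* if it falls in the first $2^{16}\theta$ time units of its window and has mark at most $\theta$.

In a window inside $[0,T]$, the number of useful rings is Poisson with mean $\Lambda\ge256K'$. By Chebyshev's inequality, it is below $\Lambda/2$ with probability at most $1/64$. A ring and its mark are independent of the past, so the expected number of lost useful rings is at most $\Lambda/256$. More than $\Lambda/4$ are lost with probability at most $1/64$.

Thus, with probability at least $31/32$, at least $K'$ jobs start and finish within the window. In that case some iteration ends within the window, since otherwise all these jobs would count toward the same batch.

For large $C$, the interval $[0,T]$ contains $2J'$ windows. By Markov's inequality, more than $J'$ of them fail with probability at most $1/16$. ∎
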